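\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Law}{Law}

\title{The resolution limit of Gaussian pathwise uncertainty\\ for scalar additive-noise Stochastic Differential Equations}
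\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian filters for stochastic differential equations (SDEs) replace the Brownian motion by a piecewise polynomial on a grid of step $\delta$ and report a Gaussian law for the solution.
The exact counterpart of this report is the conditional law of the solution given the polynomial.
We determine the finest length scale on which this posterior is guaranteed to be asymptotically Gaussian, for the terminal value of a scalar SDE with non-vanishing additive noise and polynomials of any fixed degree.
For bounded drifts with bounded continuous first derivatives, the class treated by Le Fay, S\"arkk\"a and Corenflos, the scale is exactly $\delta^2$.
For bounded drifts that are Lipschitz in space and measurable in time, it is exactly $\delta^{3/2}$.
On any prescribed finer scale, we construct a drift in the class for which every probability law is a subsequential limit of the rescaled posterior, on an event of probability arbitrarily close to one.
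We also construct an infinitely differentiable drift for which no refinement helps: given the Brownian endpoint and any finite number of further linear observations, the posterior is, with probability close to one, at Kolmogorov distance at least $1/7$ from every Gaussian law.
\end{abstract}

\section{Introduction}
We study the scalar It\^o stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\dd X_t=\mu(X_t,t)\,\dd t+\sigma(t)\,\dd B_t,\qquad t\in[0,1],\qquad X_0=x_0\in\R,
\end{equation}
driven by a standard Brownian motion $B$. A sampler with step size $\delta$ sees only finitely many features of $B$. The part of the path that it does not see leaves $X_1$ uncertain, however accurately the rest of the computation is done.

Le Fay, S\"arkk\"a and Corenflos~\cite{LSC} proposed to model the uncertainty of such samplers by probabilistic numerics. They replace $B$ by the piecewise parabola of~\cite{FLO} and apply the Gaussian ODE filters of~\cite{TKSH} on each step. Given the parabola, their Gaussian Mixture SDE filter returns a Gaussian law for the solution. They prove strong order one for bounded drifts with bounded continuous first derivatives, and suggest higher-order Brownian approximations, other priors and better calibration as routes to improvement. Each of these routes keeps the output Gaussian. We therefore ask how well the \emph{best possible} Gaussian can describe the exact conditional law of $X_1$.

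Gaussian limits for discretisation errors are classical. For smooth coefficients they underlie the asymptotically efficient schemes of~\cite{Clark,Newton}. The error of the Euler scheme is treated in~\cite{JP}, for irregular drifts at the scale $\delta^{1/2}$ in~\cite{DGL}, and almost surely for smooth additive-noise equations in~\cite{CCH}. Closest to our positive results is Altmeyer~\cite{Alt}, who proves a central limit theorem at the scale $\delta$ for the quadrature of $\int f(B_t)\,\dd t$ with $f\in H^1$, and identifies the minimal error. These theorems use a normalisation fixed in advance. Once the parabola is observed, the uncertainty of order $\delta$ disappears, and the size of what remains depends on the drift and on the path. Lower bounds on this size for rough drifts are given in~\cite{EMY}, and smooth equations with very slow approximation rates are built in~\cite{HHJ,JMY}. Our question concerns the shape of the posterior rather than its size. To our knowledge, neither the examples below nor the matching limit theorems were known.

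\paragraph{Outline and Contributions.}
\begin{enumerate}
\item \textbf{Goal:} We find the finest resolution at which the posterior of $X_1$ is asymptotically Gaussian for every drift in a given class, when $\sigma$ is continuously differentiable and does not vanish.
\item \textbf{Results:} The answer is $\delta^2$ for the drift class of~\cite{LSC}, and $\delta^{3/2}$ for bounded drifts that are only Lipschitz in space. Neither depends on the fixed degree of the Brownian approximation.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Counterexamples:} Below these resolutions the posterior can take any shape. For one smooth drift it is, with high probability, nearly concentrated on a Cantor set at every step size.
\item \textbf{Matching limit theorems:} At these resolutions the posterior is asymptotically Gaussian for every drift in the class. No second derivative, rate of contraction or non-degeneracy of the posterior variance is assumed.
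\end{enumerate}
\end{enumerate}
Section~\ref{sec:background} defines the posterior and the notion of resolution. Section~\ref{sec:results} states the results, and Section~\ref{sec:illustrations} works out two special cases. The proofs of the theorems are collected in the supplementary material, Section~\ref{sec:supp}.

\section{Background}\label{sec:background}

\subsection{The Pathwise Posterior}
Fix a degree $q\ge1$. For $\delta=1/K$ with $K\in\mathbb N$, put $t_k=k\delta$ and $I_k=[t_k,t_{k+1}]$. Let $\cD_\delta$ be the $\sigma$-field generated by the integrals $\int_{I_k}p\,\dd B$, where $0\le k<K$ and $p$ is a polynomial of degree less than $q$. We write $\E_\delta$ and $\PP_\delta$ for conditioning on $\cD_\delta$. Then $\beta_t=\E_\delta B_t$ is the piecewise polynomial approximation of degree $q$ from~\cite{FLO}. The choice $q=1$ is linear interpolation, and $q=2$ is the parabola used in~\cite{LSC}.

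The residual $\zeta=B-\beta$ is independent of $\cD_\delta$ and vanishes on the grid. Its rescaled pieces $\zeta^k(u)=\delta^{-1/2}\zeta_{t_k+\delta u}$, $u\in[0,1]$, are independent copies of a centred Gaussian process whose law depends only on $q$. The \emph{pathwise posterior} is the random probability measure
\[
\pi_\delta=\Law(X_1\mid\cD_\delta).
\]

\subsection{Gaussian Models at a Given Resolution}
For laws $\pi,\gamma$ with distribution functions $F_\pi,F_\gamma$, and for $h\ge0$, define
\[
d_h(\pi,\gamma)=\inf\big\{\eps>0:\ F_\pi(x)\le F_\gamma(x+\eps h)+\eps\ \text{ and }\ F_\gamma(x)\le F_\pi(x+\eps h)+\eps\ \text{ for all }x\big\}.
\]
For $h>0$ this is the L\'evy distance with $h$ as the unit of length, and $d_0$ is the Kolmogorov distance. If $d_h(\pi,\gamma)<\eps$, then each one-sided credible bound of $\gamma$, once relaxed by $\eps h$, has $\pi$-probability at least its nominal level minus $\eps$. Set
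\[
\Delta_h(\pi)=\inf\{d_h(\pi,\gamma):\ \gamma\text{ is Gaussian, possibly with zero variance}\}.
\]
We call the posterior \emph{Gaussian at resolution $h(\delta)$} if $\Delta_{h(\delta)}(\pi_\delta)\to0$ in probability as $\delta\to0$. The infimum is taken separately for each value of the data. A lower bound on $\Delta_h$ therefore applies to every solver with conditionally Gaussian output, whatever its prior, linearisation, calibration or cost.

\section{The Limits of Gaussian Uncertainty Models}\label{sec:results}
Throughout, $\sigma$ is continuously differentiable and nowhere zero. We consider two classes of drifts. The first is that of~\cite[Assumption 1]{LSC}, where, however, $\sigma$ may vanish.

\begin{assumption}[Differentiable drift]\label{ass:C1}
The drift is bounded and continuously differentiable in $(x,t)$, with bounded partial derivatives.
\end{assumption}

\begin{assumption}[Lipschitz drift]\label{ass:Lip}
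The drift is bounded, Borel measurable, and Lipschitz in $x$ uniformly in $t$.
\end{assumption}

\subsection{A Cantor Posterior}
The first example shows that no choice of step size or linear Brownian features, provided they include $B_1$, makes Gaussian credible bounds accurate for all smooth equations.

\begin{theorem}[A smooth equation with no Gaussian description]\label{th:cantor}
Let $\alpha\in(0,1)$, $\sigma=1$ and $x_0=0$. There is an infinitely differentiable drift, bounded together with each of its derivatives, with the following property. Let $\cD$ be generated by $B_1$ and finitely many further Wiener integrals $\int_0^1f_i\,\dd B$, where the $f_i\in L^2[0,1]$ and their number may be chosen sequentially from the earlier observations. Then, with probability at least $1-\alpha$, the law $\pi=\Law(X_1\mid\cD)$ satisfies
\[
\Delta_0(\pi)\ge1/7
\]
and is at total variation distance at least $1-\alpha$ from every countable mixture of Gaussian laws.
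\end{theorem}

The proof is in Section~\ref{sec:proof-examples}. The drift is a sequence of short pulses, each of which is a smoothed square wave in $x$. With high probability, the path stays on one plateau of the wave during each pulse. Each pulse then writes one binary digit of $X_1-B_1$.

\subsection{Posteriors of Arbitrary Shape}
A pulse of duration about $\delta$ and period about $\sqrt\delta$ that displaces the solution by $s$ has height $s/\delta$, slope $s/\delta^{3/2}$ and time derivative $s/\delta^2$. These ratios determine how large the non-Gaussian features can be.

\begin{theorem}[Every law is a limit of the posterior]\label{th:universal}
Let $\alpha\in(0,1)$, $q\ge1$, $\sigma=1$ and $x_0=0$, and let $s(\delta)>0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\liminf_{\delta\to0}s(\delta)/\delta^2=0$. There are a drift satisfying Assumption~\ref{ass:C1}, an event $E$ with $\PP(E)\ge1-\alpha$, and $\cD_\delta$-measurable centrings $\hat x_\delta$ such that, for every probability law $\nu$ on $\R$,
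\[
\one_E\;d_1\Big(\Law\Big(\frac{X_1-\hat x_\delta}{s(\delta)}\,\Big|\,\cD_\delta\Big),\ \nu\Big)\longrightarrow0
\]
in probability along a deterministic sequence $\delta\to0$ depending on $\nu$.
\item Let $\omega$ be continuous, concave and increasing with $\omega(0)=0$, and suppose instead that $\liminf_{\delta\to0}s(\delta)/(\delta\,\omega(\sqrt\delta))=0$. The same conclusion holds with a bounded continuous drift, smooth for $t<1$, such that $|\mu(x,t)-\mu(y,t)|\le\omega(|x-y|)$.
\end{enumerate}
\end{theorem}

The proof is also in Section~\ref{sec:proof-examples}.

\begin{remark}
Since $\nu$ is arbitrary, the obstruction applies to every family of laws that is invariant under translation and scaling and is not weakly dense. This includes Student laws and Gaussian mixtures with a bounded number of components.
\end{remark}

\subsection{Gaussianity Down to the Critical Resolution}
The scales in Theorem~\ref{th:universal} cannot be enlarged under either assumption. For $\sigma=1$, the relevant object is the curvature accumulated along the path,
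\begin{equation}\label{eq:J}
J_t=\int_0^t\partial_x^2\mu(X_u,u)\,\dd u .
\end{equation}
Lemma~\ref{lem:J} gives a meaning to this process for every drift satisfying Assumption~\ref{ass:Lip}.

\begin{theorem}[Lipschitz drifts]\label{th:lip}
Under Assumption~\ref{ass:Lip}, for every $q\ge1$, the posterior is Gaussian at resolution $\delta^{3/2}$. If $\sigma=1$, then also $\Delta_0(\pi_\delta)\to0$ in probability on the event $\{J\not\equiv0\}$.
\end{theorem}

The proof is in Section~\ref{sec:proof-lip}. A single step can contribute a non-Gaussian term of order $\delta^{3/2}$, so Lindeberg's condition is not automatic. We obtain it from a dichotomy. If $J$ has a square-integrable derivative, the nonlinear part of every step is $o(\delta^{3/2})$. Otherwise the total variance is much larger than $\delta^3$.

\begin{theorem}[Differentiable drifts]\label{th:C1}
Under Assumption~\ref{ass:C1}, for every $q\ge1$, the posterior is Gaussian at resolution $\delta^2$.
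\end{theorem}

The proof is in Section~\ref{sec:proof-C1}. Regularity in time makes any curvature near the path last long enough to be hit. On $\{J\equiv0\}$, this forces the drift to be flat to second order along the whole path.

\begin{corollary}[Exact resolution limits]\label{cor:limit}
Let $q\ge1$ and $h(\delta)>0$. The posterior is Gaussian at resolution $h$ for all equations~\eqref{eq:sde} satisfying
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{ass:C1}, if and only if $\liminf_{\delta\to0}h(\delta)/\delta^2>0$;
\item Assumption~\ref{ass:Lip}, if and only if $\liminf_{\delta\to0}h(\delta)/\delta^{3/2}>0$.
\end{enumerate}
Gaussianity at resolution $\delta^{3/2}$ can fail if the Lipschitz condition is replaced by any concave modulus $\omega$ with $\omega(y)/y\to\infty$ as $y\to0$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems~\ref{th:lip} and~\ref{th:C1}, since $\Delta_h\le\max(1,h'/h)\Delta_{h'}$. For necessity, apply Theorem~\ref{th:universal} with $s=h$ and a two-point law $\nu$, taking $\omega(y)=y$ for (ii). Along the resulting sequence, $\Delta_h(\pi_\delta)\to\Delta_1(\nu)>0$ in probability on $E$. For the last assertion, take $s=\delta^{3/2}$ in Theorem~\ref{th:universal}(ii).
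\end{proof}

\section{Illustrations}\label{sec:illustrations}

\subsection{Autonomous Equations}
The counterexamples need the dependence on time. Let $\sigma=1$ and let $\mu=\mu(x)$ satisfy Assumption~\ref{ass:C1}. We claim that $\Delta_0(\pi_\delta)\to0$ in probability.

On $\{J\not\equiv0\}$ this is Theorem~\ref{th:lip}. On $\{J\equiv0\}$, Lemma~\ref{lem:flat} shows that, for every $\eps>0$, we have $|\mu'(x)-\mu'(x')|\le2\eps|x-x'|$ for all sufficiently close points in the range of $X$. Hence $\mu'$ is constant on that range, and $X$ also solves the equation with drift $\mu(x_0)+\mu'(x_0)(x-x_0)$. The posterior of this affine equation is Gaussian. Its total variation distance from $\pi_\delta$ is at most $\PP_\delta(J\not\equiv0)$, which tends to zero on $\{J\equiv0\}$ by Lemma~\ref{lem:basic}.

\subsection{The Calibrated Filter}
Existing filters are far from the limit $\delta^2$. Take $\mu=0$ and $\sigma=1$, so that $\pi_\delta$ is the point mass at $B_1$. Run~\cite[Algorithm 3]{LSC} with the EKF0 linearisation and an integrated Brownian prior of unit scale. The mean is exact. Each step adds $\delta^3/3-\delta^3/4=\delta^3/12$ to the variance, so the terminal standard deviation is $\delta/\sqrt{12}$.

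The residual $z_k$ of step $k$ is the difference between the two end slopes of the parabola. The $z_k$ are independent with law $\cN(0,12/\delta)$, whereas the filter assigns them variance $\delta$. The calibration of~\cite[Proposition 3.1]{LSC} multiplies all variances by $K^{-1}\sum_kz_k^2/\delta$. The calibrated terminal variance is therefore $\delta^2\sum_kz_k^2/12$, which has the law of $\chi_K^2/K$ and tends to $1$.

\section{Discussion}
For scalar equations with non-vanishing noise and drifts in the class of~\cite{LSC}, a Gaussian output can in principle give credible bounds that are asymptotically correct up to a shift of $o(\delta^2)$. No finer guarantee holds over the class. Raising the degree of the Brownian approximation does not change this limit, and an unshifted guarantee fails even for smooth drifts.

The positive results concern the terminal value and give convergence in probability without a rate. They show that a suitable Gaussian exists, but not how to compute it cheaply. The counterexamples extend to systems by adding independent coordinates, and become autonomous if time is included as a noiseless coordinate. We have not determined the resolution limit for systems or for vanishing noise.

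\section{Supplementary Material}\label{sec:supp}
Section~\ref{sec:aux} contains general lemmas. Section~\ref{sec:proof-examples} proves Theorems~\ref{th:cantor} and~\ref{th:universal}, and Sections~\ref{sec:proof-lip} and~\ref{sec:proof-C1} prove Theorems~\ref{th:lip} and~\ref{th:C1}. Constants $C$ may change from line to line and never depend on $\delta$ or on the data. We write $W_1$ for the Wasserstein distance, $\osc(f;I)$ for the oscillation of $f$ on $I$, and $o_\PP(1)$ for a term tending to zero in probability as $\delta\to0$.

\subsection{Auxiliary results}\label{sec:aux}

\begin{lemma}[Elementary facts]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $F$ is a square-integrable functional of $B$, then $\E_\delta F\to F$ in $L^2$. In particular, $\one_A\PP_\delta(A^c)=o_\PP(1)$ for every event $A$ determined by $B$.
\item The function $\Delta_h$ is $1$-Lipschitz for the total variation distance. If $\gamma$ is Gaussian with standard deviation $s$ and $W_1(\pi,\gamma)\le\eps(h+s)$, then $d_h(\pi,\gamma)\le2\sqrt\eps$.
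\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $F$ is bounded and continuous, it is the $L^2$-limit of $F$ evaluated at the linear interpolant of $B$, which is $\cD_\delta$-measurable. Such functionals are dense in $L^2$.

(ii) The first claim follows from $d_h\le d_0$ and the triangle inequality. For the second, under an optimal coupling the two variables differ by more than $\sqrt\eps(h+s)$ with probability at most $\sqrt\eps$. A shift by $\sqrt\eps\,s$ changes $F_\gamma$ by at most $\sqrt\eps$.
\end{proof}

The next lemma bounds a fourth moment by a multiple of the variance, however small the variance is. We use three classical facts about a Gaussian measure and its Cameron--Martin gradient $D$; see~\cite{Ledoux}. They are the Poincar\'e inequality $\Var f\le\E\|Df\|^2$, the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le2\E\|Df\|^2$, and the isoperimetric inequality. The last says that enlarging a set by a Cameron--Martin ball of radius $\rho$ raises the standard normal quantile of its measure by at least $\rho$.

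\begin{lemma}[Relative fourth moments]\label{lem:four}
Let $f$ be a function on $C[0,1]$, with the supremum norm, such that $f(\zeta^0)$ has mean zero and variance $v$. Put $\vartheta(x)=1/\log(e+1/x)$, with $\vartheta(0)=0$.
\begin{enumerate}[label=(\roman*)]
\item If $|f(z+y)-f(z)|\le b\|y\|$ for all $z,y$, then $\E f^4\le Cb^2v\,\vartheta(v/b^2)$.
\item If $|f(z+y)-f(z)|\le b(1+\|z\|+\|y\|)\|y\|$ for all $z,y$, then $\E f^4\le Cb^2v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $b=1$ and $v>0$. The Cameron--Martin norm dominates the supremum norm, so the Poincar\'e inequality gives $v\le1$ in (i) and $v\le C$ in (ii).

(i) Let $w=\E f^4$. Jensen's inequality and the logarithmic Sobolev inequality for $f^2$ give
\[
w\log(w/v^2)\le\operatorname{Ent}(f^4)\le8v .
\]
Thus either $w\le ev^{3/2}$, or $w\le8v/(1+\frac12\log(1/v))$. Both bounds are at most $Cv\vartheta(v)$.

(ii) Let $m$ be a median of $f$ and $p(t)=\PP(f-m>t)$. We claim that there is a constant $C_0$ with $p(t+C_0)\le p(t)/2$ for all $t\ge0$. Put $p=p(t+C_0)\le1/2$, and suppose $p>0$. For $\lambda=C\sqrt{\log(1/p)}$, the set $\{f-m>t+C_0,\ \|\zeta^0\|\le\lambda\}$ has measure at least $p/2$. By isoperimetry, its enlargement by $\rho=C/\sqrt{\log(1/p)}$ has measure at least $\min(2p,3/4)$. Choose $C_0\ge(1+\lambda+\rho)\rho$, which is possible uniformly in $p$. Then $f-m>t$ on the enlargement. Since $p(t)\le1/2$, we get $p(t)\ge2p$, as claimed.

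Summing this geometric decay gives $\int_0^\infty t^3p(t)\,\dd t\le C\int_0^\infty tp(t)\,\dd t$. The same holds for $-f$, so $\E(f-m)^4\le C\E(f-m)^2$. We conclude using $m^2\le2v$ and $v\le C$.
\end{proof}

\begin{lemma}[Normal approximation]\label{lem:clt}
Let $(\ell_k,n_k)$ be finitely many independent pairs of centred variables, with $\ell_k$ Gaussian and $\E\ell_kn_k=0$. Let $s^2$ be the variance of $Z=\sum_k(\ell_k+n_k)$, let $\rho\ge s$ be positive, and put $\tau=\rho^{-4}\sum_k\E n_k^4$. Then
\[
W_1\big(\Law(Z),\cN(0,s^2)\big)\le C\rho\,\tau^{1/16}.
\]
\end{lemma}

\begin{proof}
We may assume $\rho=1$ and $0<\tau\le1$. At most $\tau^{-1/4}$ indices satisfy $\E\ell_k^2>\tau^{1/4}$. By the Cauchy--Schwarz inequality, their terms $n_k$ have total variance at most $\tau^{3/8}$. Discarding these $n_k$ changes $Z$ in $L^2$, and hence $s$, by at most $\tau^{3/16}$, and makes the corresponding summands Gaussian.

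The other summands $Y_k=\ell_k+n_k$ satisfy $\sum\E Y_k^4\le C\tau^{1/4}$. Let $s'^2$ be their total variance. The $L^1$ Berry--Esseen inequality~\cite[Ch.~4]{CGS} bounds the $W_1$-distance of their sum from $\cN(0,s'^2)$ by $C\sum\E|Y_k|^3/s'^2\le C\tau^{1/8}/s'$. The distance is also at most $2s'$, so it is at most $C\tau^{1/16}$.
\end{proof}

The last lemma is a form of Davie's estimate~\cite{Davie}. Its proof by time reversal comes from~\cite{FPS,Shap}. We write $\mu_n$ for a standard mollification of $\mu$ in $x$.

\begin{lemma}[The curvature process]\label{lem:J}
Let $\mu$ satisfy Assumption~\ref{ass:Lip}, and let $X$ be a Brownian motion plus a bounded adapted drift, started at any point. The processes $J^n_t=\int_0^t\partial_x^2\mu_n(X_u,u)\,\dd u$ converge uniformly in $t$, in every $L^p$, to a continuous process $J$. For every interval $I$,
\begin{equation}\label{eq:osc}
\|\osc(J;I)\|_{L^p}\le C_p|I|^{1/2},
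\end{equation}
where $C_p$ depends only on $p$, the Lipschitz constant of $\mu$ and the bound on the drift of $X$. Moreover, $\int_0^1w\,\dd J^n$ converges in $L^2$, uniformly over deterministic Borel functions $w$ with $|w|\le1$.
\end{lemma}

\begin{proof}
By Girsanov's theorem and H\"older's inequality, we may assume that $X=W$ is a Brownian motion, started at $0$. For smooth $f$, the integral $\int_0^t\partial_xf(W_u,u)\,\dd u$ is the quadratic covariation of $f_u=f(W_u,u)$ and $W$. It is thus the difference of a backward and a forward stochastic integral. On $[0,T]$ this reads
\[
\int_0^t\partial_xf(W_u,u)\,\dd u=-\int_0^tf_u\,\dd W_u-\int_{T-t}^Tf_{T-v}\,\dd\widetilde W_v+\int_0^tf_u\frac{W_u}{u}\,\dd u,
\]
where $\widetilde W$ is a Brownian motion in the filtration of $v\mapsto W_{T-v}$. By the Burkholder--Davis--Gundy inequality, for $p\ge2$ the supremum over $t\le T$ has $L^p$-norm at most
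\[
C_p\Big(\int_0^T\|f_u\|_{L^{2p}}^2\,\dd u\Big)^{1/2}+C_p\int_0^T\|f_u\|_{L^{2p}}\,u^{-1/2}\,\dd u .
\]
Mollification in time extends the bound to bounded Borel $f$ that are smooth in $x$ with $\partial_xf$ bounded. Apply it to $f=w\,\partial_x(\mu_n-\mu_{n'})$. Since $\partial_x\mu_n\to\partial_x\mu$ boundedly and almost everywhere, both convergence statements follow. Applying it to $\partial_x\mu_n$, conditionally on the position at the left end of $I$, gives~\eqref{eq:osc}.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:cantor} and~\ref{th:universal}}\label{sec:proof-examples}
Both theorems use one construction. Widely separated scales are a familiar source of counterexamples, and their use to reach every limit law goes back to Doeblin's universal laws~\cite[Sec.~XVII.9]{Feller}.

\paragraph{The construction.}
For $j\ge1$, suppose we are given a smooth $1$-periodic function $G_j$ and a number $w_j>0$ such that the plateau set
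\[
\Lambda_j=\{y:\ G_j\text{ is constant on }[y-w_j,y+w_j]\}
\]
omits measure at most $\alpha2^{-j-2}$ per period. The function $G_j$ takes finitely many values on $\Lambda_j$. Choose $\theta_j\in(0,1/2)$ with $\PP(\sup_{t\le\theta_j}|B_t|>w_j/(2j))\le\alpha2^{-j-1}$.

Step sizes $\delta_j\le2^{-j-2}$ and amplitudes $c_j>0$ will be chosen afterwards. Let $u_j$ be the midpoint of a step of the $\delta_j$-grid contained in $[1-2^{-j},1-2^{-j-1}]$. Put $p_j=\sqrt{\delta_j}/j$ and $\tau_j=\theta_j\delta_j$. With a smooth probability density $\chi$ supported in $(0,1)$, define
\[
\mu=\sum_{j\ge1}\mu^{(j)},\qquad\mu^{(j)}(x,t)=\frac{c_j}{\tau_j}\,\chi\Big(\frac{t-u_j}{\tau_j}\Big)\,G_j\Big(\frac{x}{p_j}\Big).
\]
The pulses occupy disjoint time intervals, and
\begin{equation}\label{eq:derivs}
\|\partial_x^a\partial_t^b\mu^{(j)}\|_\infty\le C_{j,a,b}\;c_j\,\delta_j^{-1-a/2-b},
\end{equation}
with constants independent of $\delta_j$ and $c_j$. In each application, $\mu$ will be bounded, and it is smooth for $t<1$, so the equation has a unique solution for every continuous driving path. We will also arrange that
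\begin{equation}\label{eq:small}
c_j\|G_j\|_\infty\le w_jp_j/2 .
\end{equation}

Let $E_j$ be the event that $X_{u_j}/p_j\in\Lambda_j$ and $|B_t-B_{u_j}|\le w_jp_j/2$ on $[u_j,u_j+\tau_j]$. Let $E=\bigcap_jE_j$. The drift vanishes on $[u_j-\delta_j/2,u_j]$, so $X_{u_j}/p_j$ has an independent Gaussian summand of variance $j^2/2$. A Gaussian variable of variance at least $1/2$, reduced modulo one, has density at most $4/3$. Hence $\PP(E_j^c)\le\alpha2^{-j}$ and $\PP(E)\ge1-\alpha$.

On $E_j$, condition~\eqref{eq:small} keeps $X_t/p_j$ within $w_j$ of $X_{u_j}/p_j$ throughout the pulse. With $\Gamma_j=G_j(X_{u_j}/p_j)$, we therefore have, on $E$,
\begin{equation}\label{eq:digits}
X_{u_j}=B_{u_j}+\sum_{i<j}c_i\Gamma_i,\qquad X_1=B_1+\sum_{i\ge1}c_i\Gamma_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:cantor}]
Take smoothed square waves $G_j$ with values in $[0,1]$, equal to $0$ on $\Lambda_j\cap[0,\frac12)$ and to $1$ on $\Lambda_j\cap[\frac12,1)$. Put $c_j=e^{-1/\delta_j}$, and let $\kappa\le1/4$ be a small absolute constant. By~\eqref{eq:derivs}, we can choose the $\delta_j$ successively so that~\eqref{eq:small} holds, $c_{j+1}\le\kappa c_j$, and all derivatives of $\mu^{(j)}$ of order at most $j$ are bounded by $2^{-j}$. The drift then has the required regularity. On $E$, the variable $X_1-B_1$ belongs to the Lebesgue-null Cantor set
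\[
\cC=\Big\{\sum_jc_j\epsilon_j:\ \epsilon_j\in\{0,1\}\Big\},
\]
and it determines all the digits $\Gamma_j$.

\emph{Step 1: there are no atoms on $E$.} Fix the observations, and let $V\subset L^2[0,1]$ be the finite-dimensional span of the observed integrands. It contains the constant function. Conditioning on one observation at a time shows that $B$ is conditionally Gaussian, and that $\int f\,\dd B$ has conditional variance $\operatorname{dist}(f,V)^2$.

Fix $y\in\cC$. By~\eqref{eq:digits}, on $E\cap\{X_1-B_1=y\}$ each $B_{u_j}/p_j$ lies, modulo one, in an interval of length $1/2$ determined by $y$. Suppose that indices $j_1,\dots,j_l$ have been selected, and let $V'$ be spanned by $V$ and the functions $\one_{[0,u_{j_i}]}$. The unit vectors $(1-u_j)^{-1/2}\one_{[u_j,1]}$ tend weakly to zero. Hence, for large $j$,
\[
\operatorname{dist}(\one_{[0,u_j]},V')^2=\operatorname{dist}(\one_{[u_j,1]},V')^2\ge(1-u_j)/2\ge p_j^2 .
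\]
Select such an index as $j_{l+1}$. Given $\cD$ and the previously selected values of $B$, its constraint has probability at most $2/3$. It follows that $\PP(E,\ X_1-B_1=y\mid\cD)=0$ for every $y$.

\emph{Step 2: every atomless law $\pi'$ on $\cC$ has $\Delta_0(\pi')\ge0.15$.} Call a subset of $\cC$ obtained by fixing finitely many initial digits a cylinder. The cylinders of mass greater than $2/3$ are nested, and there are finitely many because $\pi'$ has no atoms. The heavier half $\cC'$ of the last one has mass in $(1/3,2/3]$. If $\cC'$ fixes $j$ digits, its convex hull has length at most $2\kappa c_j$ and is at distance at least $c_j/2$ from $\cC\setminus\cC'$.

Suppose that $d_0(\pi',\gamma)<0.15$ for a Gaussian $\gamma$. The masses that $\pi'$ and $\gamma$ give to any interval then differ by less than $0.3$. So $\gamma$ gives the hull mass at least $1/30$. Its standard deviation is therefore at most $C\kappa c_j$, and its mean is within $C\kappa c_j$ of the hull. For small $\kappa$, it gives mass at least $0.99$ to the $c_j/4$-neighbourhood of the hull. This interval has $\pi'$-mass at most $2/3$, which is a contradiction.

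\emph{Step 3: conclusion.} By Markov's inequality, $\PP(E^c\mid\cD)\le\sqrt\alpha$ with probability at least $1-\sqrt\alpha$. In that case $\pi$ is within total variation distance $\sqrt\alpha$ of an atomless law on $B_1+\cC$. Such a law is singular with respect to every countable Gaussian mixture, and Step 2 gives $\Delta_0(\pi)\ge0.15-\sqrt\alpha$. Running the construction with $\min(\alpha,0.007)^2$ in place of $\alpha$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
Let $(\nu_j)$ be a sequence of finitely supported laws that has every probability law as a weak limit point. By smoothing a step function, choose $G_j$ and $w_j$ as in the construction, with $d_1(\Law(G_j(U)),\nu_j)\le1/j$ for $U$ uniform on $[0,1]$.

Put $c_j=s(\delta_j)$. We choose $\delta_j$ inductively, from a sequence along which the assumed lower limit is attained, so that~\eqref{eq:small} and the following three conditions hold.

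First, $c_j\|G_j\|_\infty\le2^{-j}\min_{i<j}c_i$. This and~\eqref{eq:small} are possible because $s(\delta)=o(\delta)$ along the sequence.

Second, the pulse is small in the required norm. In case (i), the $C^1$-norm of $\mu^{(j)}$ is at most $C_jc_j\delta_j^{-2}$ by~\eqref{eq:derivs}, and we make it at most $2^{-j}$. In case (ii), concavity and monotonicity of $\omega$ give
\[
|\mu^{(j)}(x,t)-\mu^{(j)}(y,t)|\le\frac{C_jc_j}{\delta_j}\min\Big(1,\frac{|x-y|}{\sqrt{\delta_j}}\Big)\le\frac{C_jc_j}{\delta_j\,\omega(\sqrt{\delta_j})}\,\omega(|x-y|).
\]
We make the last prefactor and $\|\mu^{(j)}\|_\infty$ at most $2^{-j}$.

Third, the earlier pulses are resolved by the data. The variable $Y_j=\one_{E_1\cap\dots\cap E_{j-1}}\sum_{i<j}c_i\Gamma_i$ takes finitely many values and does not depend on the choice of $\delta_j$. By Lemma~\ref{lem:basic}(i), for small $\delta_j$ its most likely value $\widehat Y_j$ given $\cD_{\delta_j}$ satisfies $\PP(\widehat Y_j\ne Y_j)\le1/j$.

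Set $\hat x_{\delta_j}=B_1+\widehat Y_j$ and $U_j=(B_{u_j}+\widehat Y_j)/p_j$. By~\eqref{eq:digits}, on $E\cap\{\widehat Y_j=Y_j\}$,
\[
\big|(X_1-\hat x_{\delta_j})/c_j-G_j(U_j)\big|\le2^{-j}.
\]
Given $\cD_{\delta_j}$, the variable $U_j$ is Gaussian with variance $j^2\Var\zeta^0(1/2)$. The last factor is positive because $\one_{[0,1/2]}$ is not a polynomial. Thus $U_j$ modulo one tends to the uniform law in total variation, uniformly in the data. The $d_1$-distance between the rescaled posterior and $\nu_j$ is consequently at most
\[
\PP_{\delta_j}(E^c)+\PP_{\delta_j}(\widehat Y_j\ne Y_j)+o(1).
\]
By Lemma~\ref{lem:basic}(i), this tends to zero in probability on $E$. It remains to take a subsequence along which $\nu_j\to\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lip}}\label{sec:proof-lip}
We approximate $X_1$ by a sum of conditionally independent terms, compare these terms with $J$, and apply Lemma~\ref{lem:clt}.

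\paragraph{Reduction to unit noise.}
The process $X_t/\sigma(t)$ solves an equation with unit noise and drift
\begin{equation}\label{eq:lamperti}
\mu(\sigma(t)x,t)/\sigma(t)-x\,\sigma'(t)/\sigma(t).
\end{equation}
Multiply this drift by a smooth compactly supported function of $x$ equal to one on $[-R-2,R+2]$. The solution changes only if it leaves $[-R,R]$. The expected total variation distance between the two posteriors thus tends to zero as $R\to\infty$, uniformly in $\delta$. By Lemma~\ref{lem:basic}(ii), we may assume from now on that $\sigma=1$ and that $\mu$ is bounded and $L$-Lipschitz in $x$.

\paragraph{Decomposition.}
Let $\bar\mu(x,t)=\E\mu(x+\zeta_t,t)$, and define the $\cD_\delta$-measurable path $m$ by $m_t=x_0+\int_0^t\bar\mu(m_u,u)\,\dd u+\beta_t$. Put $e=X-m-\zeta$, so that $e_1=X_1-m_1$. Then
\begin{equation}\label{eq:error}
e_t=S_t+\int_0^t\big[\mu(X_u,u)-\mu(X_u-e_u,u)\big]\dd u,\qquad S_t=\int_0^t\big[\mu(m_u+\zeta_u,u)-\bar\mu(m_u,u)\big]\dd u .
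\end{equation}
Given $\cD_\delta$, the increment $\xi_k=S_{t_{k+1}}-S_{t_k}$ is a centred function of $\zeta^k$ with Lipschitz constant $L\delta^{3/2}$. Write
\[
v_k=\E_\delta\xi_k^2,\qquad V=\sum_kv_k,\qquad r^2=\delta^3+V .
\]
Then $v_k\le C\delta^3$ and $r\le C\delta$. Conditional independence and Gronwall's lemma give
\begin{equation}\label{eq:apriori}
\sup_t\E_\delta S_t^2+\sup_t\E_\delta e_t^2\le Cr^2 .
\end{equation}
Finally, split $\xi_k=\ell_k+n_k$, where
\[
\ell_k=\int_{I_k}\E_\delta[\partial_x\mu(m_t+\zeta_t,t)]\,\zeta_t\,\dd t
\]
is the orthogonal projection of $\xi_k$ onto the linear functionals of $\zeta^k$. The nonlinear part $n_k$ has Lipschitz constant at most $2L\delta^{3/2}$.

Let $\Omega_1$ be the event that $J$ is absolutely continuous with derivative in $L^2[0,1]$. We write $J(I)$ for the increment of $J$ over an interval $I$.

\begin{lemma}[Curvature and variance]\label{lem:dichotomy}
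\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every fixed finite partition of $[0,1]$ into intervals $I$,
\[
\sum_IJ(I)^2/|I|\le C\delta^{-3}V+o_\PP(1),
\]
with $C$ independent of the partition.
\item We have $\one_{\Omega_1}\,\delta^{-3}\max_k\E_\delta n_k^2=o_\PP(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $X_t$ has a density for $t>0$, the derivative $a_t=\partial_x\mu(X_t,t)$ exists almost surely. The Malliavin derivative of the solution is $D_uX_t=\exp\int_u^ta_{t'}\,\dd t'$ for $u\le t$; see~\cite[Sec.~2.2]{Nualart}. Put $U_k=\int_{I_k}\mu(X_t,t)\,\dd t$. By~\eqref{eq:apriori},
\begin{equation}\label{eq:Uxi}
\E_\delta\big(U_k-\E_\delta U_k-\xi_k\big)^2\le C\delta^2r^2 .
\end{equation}

(i) Let $\varphi(0)=0$, with $\varphi'$ the normalised Legendre polynomial of degree $q$ on $[0,1]$. Put $\varphi_\delta(t)=\varphi((t-t_k)/\delta)$ on $I_k$. The variable $g_k=\int_0^1\varphi'\,\dd\zeta^k$ is standard normal and independent of $\cD_\delta$. For $t\in I_k$, the derivative of $X_t$ with respect to this Gaussian coordinate is $\sqrt\delta\,(\varphi_\delta(t)+y_t)$, where $y_{t_k}=0$ and $y'=a(\varphi_\delta+y)$. The supremum and the total variation of $y$ on $I_k$ are $O(\delta)$. Two Gaussian integrations by parts give
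\begin{align*}
\E_\delta[U_k(g_k^2-1)]&=\sqrt\delta\;\E_\delta\Big[g_k\int_{I_k}a_t\varphi_\delta(t)\,\dd t\Big]+O(\delta^{5/2})\\
&=\delta\,\E_\delta\int_{I_k}\varphi_\delta\,(\varphi_\delta+y)\,\dd J+O(\delta^{5/2}).
\end{align*}
To justify the second, replace $a_t$ by $\partial_x\mu_n(X_t,t)$ and let $n\to\infty$ using Lemma~\ref{lem:J}. The limit is a Riemann--Stieltjes integral, as the integrand has bounded variation. Together with~\eqref{eq:Uxi} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:chaos}
\Big|\E_\delta\int_{I_k}\varphi_\delta^2\,\dd J\Big|\le C\big(\delta^{-1}\sqrt{v_k}+r\big)+C\big(\delta^{3/2}+\delta\,\E_\delta\osc(J;I_k)\big).
\end{equation}
By~\eqref{eq:osc}, the last bracket sums over $k$ to $O(\sqrt\delta)$ in $L^1$.

Next, $\sum_{I_k\subset I}\int_{I_k}\varphi_\delta^2\,\dd J\to\|\varphi\|_{L^2}^2J(I)$ in $L^2$. For each $J^n$ this follows from weak convergence of the periodic weights, and it passes to $J$ by the uniformity in Lemma~\ref{lem:J}. By Lemma~\ref{lem:basic}(i), the conditional expectations have the same limit. Summing~\eqref{eq:chaos} over $I_k\subset I$ and using the Cauchy--Schwarz inequality once more, we obtain
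\[
\frac{J(I)^2}{|I|}\le\frac C\delta\sum_{I_k\subset I}(\delta^{-2}v_k+r^2)+o_\PP(1).
\]
Sum over $I$, and note that $\delta^{-2}r^2\le\delta+\delta^{-3}V$.

(ii) We apply the Poincar\'e inequality twice, in the spirit of~\cite{Chatterjee}. Fix $\eps\in(0,1)$, put $t_k'=t_{k+1}-\eps\delta$, and let $O_k=\osc(J;[t_k,t_k'])$. Let $\cG_k$ be generated by $\cD_\delta$ and all $\zeta^l$ with $l\ne k$. For $u\in I_k$,
\[
D_uU_k=A_u+O(\eps\delta+\delta^2),\qquad A_u=\int_{u\wedge t_k'}^{t_k'}a_t\,\dd t .
\]
Define $A_u^n$ in the same way with $\partial_x\mu_n(X_t,t)$ in place of $a_t$. For $u'\in I_k$, its derivative $D_{u'}A_u^n$ is the integral of $D_{u'}X_t$ against $\dd J_t^n$ over a subinterval of $[t_k,t_k']$. The integrand is bounded and has bounded variation, so $|D_{u'}A_u^n|\le C\osc(J^n;[t_k,t_k'])$. The Poincar\'e inequality in $\zeta^k$, followed by $n\to\infty$, gives
\[
\Var(A_u\mid\cG_k)\le C\delta\,\E[O_k^2\mid\cG_k].
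\]
Again by the Poincar\'e inequality, the conditional mean square distance from $U_k$ to the affine functionals of $\zeta^k$ is at most $\int_{I_k}\Var(D_uU_k\mid\cG_k)\,\dd u$. The corresponding distance for $\xi_k$ is $\E_\delta n_k^2$. Using~\eqref{eq:Uxi} and $r\le C\delta$, we find
\begin{equation}\label{eq:nonlinear}
\delta^{-3}\E_\delta n_k^2\le C\big(\delta^{-1}\E_\delta O_k^2+\eps^2+\delta\big).
\end{equation}

We next show that $\E_\delta O_k^4\le C_\eps\delta^2$, uniformly in $k$ and the data. The process $\zeta^k$ is a Brownian motion conditioned on the vanishing of $q$ polynomial Wiener integrals. The contributions of $[1-\eps,1]$ to these integrals form a non-degenerate Gaussian vector. Hence the law of $\zeta^k$ on $[0,1-\eps]$ has a density at most $C_\eps$ with respect to Wiener measure. Under Wiener measure, $X-\beta$ is a Brownian motion with bounded drift on $[t_k,t_k']$. The bound follows from~\eqref{eq:osc}, applied to the function $\mu(x+\beta_t,t)$.

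Consequently,
\[
\max_k\delta^{-1}\E_\delta O_k^2\le\eps^2+C_\eps\,\PP_\delta\big(\max_lO_l>\eps\sqrt\delta\big)^{1/2}.
\]
On $\Omega_1$, we have $\max_lO_l/\sqrt\delta\le\max_l\|J'\|_{L^2(I_l)}\to0$. The conditional probability is therefore at most $\PP_\delta(\Omega_1^c)+o_\PP(1)$, which tends to zero on $\Omega_1$ by Lemma~\ref{lem:basic}(i). Insert this in~\eqref{eq:nonlinear} and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
\emph{Step 1: linearisation.} Write the first integrand in~\eqref{eq:error} as $(a_t+b_t)e_t$, with $b_t=0$ when $e_t=0$. Then $|b_t|\le2L$. For each $t>0$ we have $b_t=o_\PP(1)$, because $e_t=o_\PP(1)$ and $\mu(\cdot,t)$ is almost surely differentiable at $X_t$. With $\Phi_t=\exp\int_t^1a_u\,\dd u$, variation of constants gives
\[
e_1=S_1+\int_0^1a_t\Phi_tS_t\,\dd t+\int_0^1\Phi_tb_te_t\,\dd t .
\]
Let $\bar\Phi_t=\E_\delta\Phi_t\in[e^{-L},e^L]$. This is a Lipschitz function of $t$ with derivative $-\E_\delta[a_t\Phi_t]$. By integration by parts, the Cauchy--Schwarz inequality and~\eqref{eq:apriori},
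\[
\E\Big[\frac1r\Big|e_1-\int_0^1\bar\Phi\,\dd S\Big|\Big]\le C\Big(\int_0^1\E\big[b_t^2+(a_t\Phi_t-\E_\delta[a_t\Phi_t])^2\big]\dd t\Big)^{1/2}\longrightarrow0 .
\]
The variables $\int_{I_k}(\bar\Phi_t-\bar\Phi_{t_k})\,\dd S_t$ are conditionally independent and centred, with variances $O(\delta^5)$. Their sum is $O(\delta^2)$ in conditional $L^2$, and $\delta^2\le\sqrt\delta\,r$. Thus
\begin{equation}\label{eq:linear}
\E_\delta\Big|X_1-m_1-\sum_k\bar\Phi_{t_k}\xi_k\Big|=r\cdot o_\PP(1).
\end{equation}

\emph{Step 2: the dichotomy.} Let $s^2=\sum_k\bar\Phi_{t_k}^2v_k$ and $\rho=\delta^{3/2}+s$. Then $\rho$ is comparable to $r$. By Lemma~\ref{lem:four}(i),
\[
\tau:=\rho^{-4}\sum_k\bar\Phi_{t_k}^4\E_\delta n_k^4\le C\,\frac{\delta^3}{r^2}\;\vartheta\Big(C\delta^{-3}\max_k\E_\delta n_k^2\Big).
\]
Both factors after the constant are at most one. On $\Omega_1$, the second tends to zero in probability by Lemma~\ref{lem:dichotomy}(ii). Outside $\Omega_1$, the sums $\sum_IJ(I)^2/|I|$ are unbounded over the dyadic partitions. There the first factor tends to zero in probability, by Lemma~\ref{lem:dichotomy}(i). So $\tau=o_\PP(1)$, and Lemma~\ref{lem:clt} with~\eqref{eq:linear} gives
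\[
W_1\big(\pi_\delta,\cN(m_1,s^2)\big)=(\delta^{3/2}+s)\cdot o_\PP(1).
\]
Lemma~\ref{lem:basic}(ii) proves the first assertion. On $\{J\not\equiv0\}$, Lemma~\ref{lem:dichotomy}(i) shows that $\delta^{3/2}/s$ is bounded in probability as $\delta\to0$. On that event we may therefore apply Lemma~\ref{lem:basic}(ii) with $h=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:C1}}\label{sec:proof-C1}
We make the same reduction to unit noise. Under Assumption~\ref{ass:C1}, the reduced drift and its derivative in $x$ are jointly continuous. By~\eqref{eq:lamperti}, on $[-R-2,R+2]\times[0,1]$ the drift is the sum of a function linear in $x$ and a function that is $L$-Lipschitz in $t$, after enlarging $L$. It suffices to work on $\{\sup_t|X_t|\le R\}$. By Theorem~\ref{th:lip}, only the event $\Omega_0=\{J\equiv0\}$ remains to be treated.

The first lemma says that persistent curvature is met with a probability that does not depend on its amplitude. It adapts the classical second-moment argument for hitting probabilities; see, e.g.,~\cite{MP}.

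\begin{lemma}[Persistent curvature is hit]\label{lem:hit}
Let $\theta\in(0,1]$ and $h>0$, and let $\psi$ be smooth with support in $(-2,2)$. Suppose that, for some $c_0>0$,
\[
\int\mu(x+hy,t)\,\psi''(y)\,\dd y\ge c_0\qquad\text{for all }t\in[t_0,t_0+\theta h^2].
\]
For a Brownian motion $W$ started at $x$ at time $t_0$, the process $J$ computed along $W$ is non-constant on this interval with probability at least $c(\theta)>0$. The constant depends only on $\theta$.
\end{lemma}

\begin{proof}
By scaling, take $x=t_0=0$ and $h=1$. Divide $[\theta/2,\theta]$ into consecutive intervals $[u_j,u_j+s]$ of equal length $s$. Let $b_j(y)$ be the probability that $J_{u_j+s}\ne J_{u_j}$ given $W_{u_j}=y$, and put $p_j=\int_{-2}^2b_j$. With $P_v$ the heat semigroup,
\[
\int\psi(y)\,\E[J_{u_j+s}-J_{u_j}\mid W_{u_j}=y]\,\dd y=\int_0^s\!\!\int\mu(y,u_j+v)\,P_v\psi''(y)\,\dd y\,\dd v .
\]
This identity holds for $\mu_n$ by integration by parts, and passes to the limit. Since $P_v\psi''\to\psi''$ in $L^1$, the right side is at least $c_0s/2$ for small $s$, uniformly in $j$. By~\eqref{eq:osc} with $p=4$ and H\"older's inequality, the left side is at most $C\sqrt s\,p_j^{3/4}$. Hence $p_j\ge c's^{2/3}$, where $c'>0$ may depend on $\mu$, $\psi$ and $c_0$ but not on $s$ or $j$.

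Let $A_j=\{|W_{u_j}|\le2,\ J_{u_j+s}\ne J_{u_j}\}$ and $Z=s\sum_j\one_{A_j}/p_j$. The ratio $\PP(A_j)/p_j$ is bounded above and below by positive constants depending only on $\theta$. In particular $\E Z\ge c_1(\theta)>0$. For $j\ge i+2$, the Markov property and the bound on the heat kernel give $\PP(A_i\cap A_j)\le\PP(A_i)\,p_j\,((j-i-1)s)^{-1/2}$. Therefore
\[
\E Z^2\le C(\theta)\Big(s^2\sum_{j\ge i+2}\big((j-i-1)s\big)^{-1/2}+s^2\sum_j\frac1{p_j}\Big)\le C(\theta)\big(1+s^{1/3}/c'\big).
\]
Use $\PP(Z>0)\ge(\E Z)^2/\E Z^2$ and let $s\to0$.
\end{proof}

Call the drift \emph{$(\eps,h_0)$-flat at $(x,t)$} if
\[
|\mu(x+y,t)-\mu(x,t)-\partial_x\mu(x,t)\,y|\le\eps y^2\qquad\text{for all }|y|\le h_0 .
\]

\begin{lemma}[Flatness along the path]\label{lem:flat}
Almost surely on $\Omega_0\cap\{\sup_t|X_t|\le R\}$, for every $\eps>0$ there is $h_0>0$ such that the drift is $(\eps,h_0)$-flat at $(X_t,t)$ for all $t\in[0,1]$.
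\end{lemma}

\begin{proof}
The statement concerns null sets, so we may work under an equivalent measure $\QQ$ that makes $X$ a Brownian motion. Let $\dev(x,t,h)$ be the maximal distance, on $[x-h,x+h]$, between $\mu(\cdot,t)$ and its chord over that interval.

Suppose that $|x|\le R$, $t\le3/4$, $h\le1/2$ and $\dev(x,t,h)\ge\eps h^2$. The deviation is the integral of $y\mapsto\mu(x+hy,t)$ against the second derivative of a tent function supported in $[-1,1]$. That second derivative is a measure of total variation at most $2$. Smoothing the tent gives a function $\psi$ supported in $(-2,2)$ with
\[
\|\psi''\|_{L^1}\le2,\qquad\int\mu(x+hy,t)\psi''(y)\,\dd y\ge\tfrac34\eps h^2 .
\]
Functions linear in $x$ do not contribute to this integral. It therefore stays at least $\eps h^2/4$ for a time $\theta h^2$, where $\theta=\min(1,\eps/(4L))$. So Lemma~\ref{lem:hit} applies, with a constant $c>0$ depending only on $\eps$ and $L$.

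For $1\le n\le n'$, let $T$ be the first time $t\le3/4$ at which $|X_t|\le R$ and $\dev(X_t,t,h)\ge\eps h^2$ for some $h\in\{2^{-n},\dots,2^{-n'}\}$. Set $T=\infty$ if there is none. In the filtration $(\mathcal F_t)$ of $X$, the martingale $M_t=\QQ(\Omega_0\mid\mathcal F_t)$ is continuous. It vanishes as soon as $J$ has moved. By the strong Markov property, on $\{T<\infty\}$ we have $M_{T+4^{-n}}=0$ with conditional probability at least $c$. Thus, for every $\kappa>0$,
\[
\QQ(\Omega_0,\ T<\infty)\le\QQ\big(\Omega_0,\ \inf_tM_t<\kappa\big)+c^{-1}\,\QQ\Big(\sup_{|t-t'|\le4^{-n}}|M_t-M_{t'}|\ge\kappa\Big).
\]
A non-negative martingale is absorbed at zero, so $\inf_tM_t>0$ almost surely on $\Omega_0$. Let $n'\to\infty$, then $n\to\infty$, then $\kappa\to0$. As $\eps$ is arbitrary, we obtain, almost surely on the event in the statement,
\begin{equation}\label{eq:dev}
\sup_{t}\,h^{-2}\dev(X_t,t,h)\longrightarrow0\qquad\text{along }h=2^{-n},
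\end{equation}
where the supremum is over $t\le3/4$.

The law of $(X_{1-v})_{0\le v\le1/2}$ is absolutely continuous with respect to that of a Brownian motion with the same initial law. The approximations $J^n$ are Lebesgue integrals, so the increments of $J$ are unchanged by time reversal. Repeating the argument for the reversed path, with horizon $1/2$ and times $v\le1/4$, extends~\eqref{eq:dev} to all $t\in[0,1]$.

Finally, suppose that $\dev(x,t,h)\le\eps h^2$ for all dyadic $h\le h_0$, with $h_0$ dyadic. The slopes of the chords at scales $h$ and $h/2$ differ by at most $2\eps h$. The slope at scale $h$ is therefore within $4\eps h$ of $\partial_x\mu(x,t)$. Choosing $h$ with $h/2<|y|\le h$ shows that the drift is $(24\eps,h_0)$-flat at $(x,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:C1}]
Fix $\eps,h_0\in(0,1]$. Let $\Omega(\eps,h_0)$ be the event that the drift is $(\eps,h_0)$-flat at $(X_t,t)$ for every $t$. By Theorem~\ref{th:lip} and Lemma~\ref{lem:flat}, it suffices to prove that
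\begin{equation}\label{eq:goal}
\Delta_{\delta^2}(\pi_\delta)\le C\eps^{1/16}+o_\PP(1)\qquad\text{on }\Omega(\eps,h_0),
\end{equation}
with $C$ independent of $\eps$ and $h_0$.

\emph{Step 1: a drift with small curvature.} Fix the data. Let $Z_t$ be the compact set of points $x$ with $|x-m_t|\le h_0/2$ such that the drift is $(\eps,h_0)$-flat at $(x,t)$. We extend $\mu(\cdot,t)$ from $Z_t$ in the manner of Whitney~\cite{Whitney}. Set $\hat\mu=\mu$ on $Z_t$. On each bounded gap of $Z_t$, use the cubic that matches $\mu$ and $\partial_x\mu$ at both ends. On the two unbounded gaps, use the tangent lines. If $Z_t$ is empty, set $\hat\mu(\cdot,t)=0$.

For $x,x'\in Z_t$, flatness at both points gives $|\partial_x\mu(x,t)-\partial_x\mu(x',t)|\le2\eps|x-x'|$. It also bounds the second derivative of each cubic by $C\eps$. Hence $\hat\mu(\cdot,t)$ is differentiable, and its derivative is $C\eps$-Lipschitz and bounded by $L+C$. The set $\{(x,t):x\in Z_t\}$ is closed, so $\hat\mu$ is Borel.

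Let $\widehat X$ solve the equation with drift $\hat\mu$, and let $\hat\pi$ be the conditional law of $\widehat X_1$. On $\Omega(\eps,h_0)\cap\{\sup_t|X_t-m_t|\le h_0/2\}$ we have $X_t\in Z_t$ for all $t$, and so $X=\widehat X$ by uniqueness. By~\eqref{eq:error} and Gronwall's lemma, $\sup_t|X_t-m_t|\le C(\|\zeta\|_\infty+\sqrt\delta)=o_\PP(1)$. Lemma~\ref{lem:basic}(i) now shows that the total variation distance between $\pi_\delta$ and $\hat\pi$ is $o_\PP(1)$ on $\Omega(\eps,h_0)$.

\emph{Step 2: a bound for every value of the data.} The decomposition~\eqref{eq:error} and the bound~\eqref{eq:apriori} use only the Lipschitz constant of the drift. Apply them to $\hat\mu$, and mark the resulting objects with a hat. Put $\hat a_t=\partial_x\hat\mu(\hat m_t,t)$ and $\hat\Phi_t=\exp\int_t^1\hat a_u\,\dd u$, which are determined by the data. We have
\[
\big|\hat\mu(\widehat X_t,t)-\hat\mu(\widehat X_t-\hat e_t,t)-\hat a_t\hat e_t\big|\le C\eps\,(|\zeta_t|+|\hat e_t|)\,|\hat e_t| .
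\]
Let $Y_k=\int_{I_k}\hat\Phi\,\dd\widehat S$, $s^2=\sum_k\E_\delta Y_k^2$ and $\rho=s+\delta^2$. Since $Y_k-\hat\Phi_{t_k}\hat\xi_k$ is $O(\delta^{5/2})$ in conditional $L^2$, we have $\hat r\le C(s+\delta^{3/2})$. Variation of constants and~\eqref{eq:apriori} yield
\begin{equation}\label{eq:hatlinear}
\E_\delta\Big|\widehat X_1-\hat m_1-\sum_kY_k\Big|\le C\eps\sqrt\delta\,\hat r\le C\eps\rho .
\end{equation}

Let $\hat n_k$ be $Y_k$ minus its projection onto the linear functionals of $\zeta^k$. As a function of $z=\zeta^k$, its derivative in the direction $y$ is
\[
\delta^{3/2}\int_0^1\hat\Phi_t\Big(\partial_x\hat\mu\big(\hat m_t+\sqrt\delta\,z(u),t\big)-\E_\delta\,\partial_x\hat\mu(\hat m_t+\zeta_t,t)\Big)y(u)\,\dd u,\qquad t=t_k+\delta u .
\]
In absolute value this is at most $C\eps\delta^2(1+\|z\|)\|y\|$. Lemma~\ref{lem:four}(ii) gives
\[
\sum_k\E_\delta\hat n_k^4\le C\eps^2\delta^4s^2\le C\eps^2\rho^4 .
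\]
By Lemma~\ref{lem:clt} and~\eqref{eq:hatlinear}, $W_1(\hat\pi,\cN(\hat m_1,s^2))\le C\eps^{1/8}(s+\delta^2)$. Lemma~\ref{lem:basic}(ii) then gives $\Delta_{\delta^2}(\hat\pi)\le C\eps^{1/16}$. Together with Step 1, this proves~\eqref{eq:goal}.
\end{proof}

\end{document}
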